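# What the Periodogram Knows About a Weak Periodic Sequence

Claude

*Autonomous unpublished manuscript*

This article determines the information that the periodogram, observed at every frequency, retains about a weak periodic sequence in Gaussian white noise. The periodogram fixes the centered data up to finitely many alternatives, so it is not evident how much is lost. We show that when the signal energy is below a small fixed power of the number of observed cycles (up to logarithmic factors), the likelihood of the entire periodogram is asymptotically a product of Bessel functions of its ordinates at the harmonics. It does not depend on the phases. This yields lower bounds that apply to all periodogram methods. Consider sequences with one peak per cycle and period at most $M$, where $M\to\infty$ no faster than a small power of the sample size. With known noise variance, the sharp energy threshold for finding the period from the periodogram is $2\sqrt{M\log M}$. A shape-constrained folding estimator needs energy only of order $\log M$, which is optimal. The same thresholds hold for testing periodicity.

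KEY WORDS: Folding; Minimax lower bound; Period; Phase retrieval; Random polynomial; Sufficiency.

## 1. INTRODUCTION

There are two classical ways to look for a cycle of unknown length. One computes the periodogram. The other folds the data at each candidate period and examines the resulting stacks. We compare what the two can achieve in the model

$$Y_t=\mu_t+\varepsilon_t,\qquad t=0,\ldots,n-1,\tag{1}$$

where $\boldsymbol\mu$ is periodic and the errors are independent $N(0,\sigma^2)$ variables. The periodogram is

$$\hat f(\omega)=\frac1n\Big|\sum_{t=0}^{n-1}(Y_t-\bar Y)e^{i\omega t}\Big|^2,\qquad \omega\in\mathbb R .$$

A *periodogram method* is any procedure, possibly randomized, that uses the data only through the function $\hat f$.

Our motivation comes from Sun, Hart, and Genton (2012), who estimate the period by folding and cross-validation (CV). In their Section 2.5 they dispute the common belief that the periodogram is ideally suited to this problem, and they support their view with shortcomings of the estimator of Quinn and Thomson (1991). Such examples leave open whether some better use of the periodogram would do as well as any method whatever.

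It is tempting to answer that the periodogram discards phases. For ordinates on the Fourier grid this is easy to make precise, but the whole function $\hat f$ is much more informative. It is equivalent to all the sample autocovariances, and it determines the centered series up to finitely many possibilities. In the corresponding phase retrieval problem, one further data value generically removes the ambiguity (Bendory, Beinert, and Eldar 2017). For strong signals, $\hat f$ can indeed reveal phases, as we show in Section 3.

Our main result is that for weak signals it cannot. We give an explicit approximation to the likelihood of $\hat f$, with an error bound that does not involve the number of harmonics except through their spacing. Two consequences follow in this weak-signal range. A known signal can be detected from the periodogram exactly when the sum of the *squares* of its harmonic energies diverges, whereas with the data it suffices that their sum diverge. And for sequences with one peak per cycle and period at most $M$, with $M$ growing no faster than a small power of $n$, periodogram methods need energy $2\sqrt{M\log M}$ to find the period, while folding needs only order $\log M$.

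Earlier comparisons concern particular statistics. Hall and Li (2006) found a periodogram estimator to be less efficient than least squares for random designs. The closest work is that of Morello et al. (2020) on pulsar searches. They show analytically that folding followed by matched filtering is more sensitive than summing the periodogram over harmonics, especially for narrow pulses. Vogt and Linton (2014) extended consistent period estimation to models with a trend. We know of no earlier lower bound for these problems that covers every function of the whole periodogram and separates it from the data.

Section 2 describes the methods being compared. Section 3 gives the likelihood approximation and the thresholds for period estimation, and Section 4 treats testing. Section 5 contains concluding remarks. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Harmonics and Energies

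We consider sequences of the form

$$\mu_t=\bar\mu+\rho_0(-1)^t+\sum_{j=1}^J\rho_j\cos(\omega_jt+\phi_j),\tag{2}$$

where consecutive members of $0<\omega_1<\cdots<\omega_J<\pi$, including the endpoints, differ by at least $\delta$. Every sequence of integer period $p$ has this form with $\delta=\pi/p$. Noninteger and multiple periods are also covered when their frequencies are separated in this way. Define the *energies*

$$e_0=\frac{n\rho_0^2}{\sigma^2},\qquad e_j=\frac{n\rho_j^2}{2\sigma^2}\quad(j\ge1),\qquad \mathcal E=\sum_{j=0}^Je_j .$$

For an integer period, $\mathcal E$ is $n/\sigma^2$ times the variance of $\boldsymbol\mu$ over one cycle.

### 2.2 A Periodogram Estimator

For a candidate period $q$, let

$$H_q=\frac1{\sigma^2}\sum_{k=1}^{q-1}\hat f(2\pi k/q),\qquad T_q=\frac{H_q-q}{q^{1/4}},$$

and let $\hat p$ maximize $T_q$ over $2\le q\le M$. This estimator takes $\sigma$ as known.

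The usual folding criteria are close relatives of $H_q$. If $S_1,\ldots,S_q$ are the stack sums of the centered data, Parseval's identity gives $\sigma^2H_q=(q/n)\sum_kS_k^2$. This is the between-stack sum of squares when $q$ divides $n$, and it is within a factor $1+O(q/n)$ of that sum in general. So for $q$ dividing $n$, the CV criterion and the $R^2$ of Whittaker and Robinson (1967) are themselves functions of $\hat f$. To gain from folding, one must use more than the variance of the stack means.

### 2.3 Folding With One Peak per Cycle

Let $\mathcal K_q$ be the set of $q$-periodic sequences whose values over one cycle, after some cyclic shift, are first nondecreasing and then nonincreasing. We call these *one-peak* sequences. They include sinusoids, sawtooth waves, eclipses, and pulses of any width. A nonconstant member of $\mathcal K_q$ has smallest period $q$. Define

$$\check p=\operatorname*{argmin}_{2\le q\le M}\ \min_{u\in\mathcal K_q}\sum_t(Y_t-u_t)^2 .$$

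Equivalently, $\check p$ maximizes

$$D_q=\sup\Big\{\sum_tu_tY_t:\ u\in\mathcal K_q,\ \sum_tu_t=0,\ \sum_tu_t^2\le1\Big\}.$$

Neither $\sigma$ nor a penalty is needed, because folding at a multiple of the period produces several peaks. Similar shape restrictions are used to detect rhythms by Thaben and Westermark (2014) and Ansmann (2015). For unimodal regression in general, see Chatterjee and Lafferty (2019).

## 3. ASYMPTOTIC PROPERTIES OF THE PERIODOGRAM

Let $P_\mu$ be the law of the function $\hat f$ under (1), and let $P_0$ be its law when the mean is constant. With $I_\nu$ the modified Bessel function of the first kind, put

$$\Lambda_\mu=e^{-\mathcal E/2}\cosh\Big(\sigma^{-1}\sqrt{e_0\hat f(\pi)}\Big)\prod_{j=1}^JI_0\Big(\sigma^{-1}\sqrt{2e_j\hat f(\omega_j)}\Big).$$

**Theorem 1.** There are absolute constants $0<c\le1/12$ and $C$ with the following property. Suppose that (1) and (2) hold with $n\ge3$, and let $Q=n\delta/\log^2n$. If $1+\mathcal E\le Q^c$, then

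$$\int\Big|\frac{dP_\mu}{dP_0}-\Lambda_\mu\Big|\,dP_0\le C(1+\mathcal E)Q^{-c}.$$

For an integer period, $Q$ is the number of observed cycles times $\pi/\log^2n$. When the bound tends to zero, the ordinates at the harmonics are asymptotically sufficient for $\hat f$. In particular, no periodogram method can distinguish two waveforms with the same harmonic energies.

Products of Bessel functions are the classical likelihood for sinusoids whose phases are *random and uniform* (Kay 1998). The content of Theorem 1 is that retaining only $\hat f$ has the same effect as randomizing the phases, whatever their fixed values are.

Some restriction on the energy is necessary. Let $n$ be even, let $\omega\in(0,\pi)$ be a Fourier frequency, and take

$$\mu_t=\rho_0(-1)^t+\rho_1\cos\{\omega(t-(n-1)/2)+\phi\}.$$

Write $x_t=Y_t-\bar Y-\rho_0(-1)^t$. The term of $\hat f$ that is linear in $\rho_0$ is an injective linear function of the differences $x_t-x_{n-1-t}$. For known $\rho_0\to\infty$, these differences can therefore be recovered. They have mean zero when $\phi=0$, and mean twice the sinusoid when $\phi=\pi/2$.

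We turn to period estimation. Let $\mathcal U_n$ be the class of one-peak sequences with period $2\le p\le M$ and energy at least $\mathcal E_n>0$. We say that an estimator *succeeds* if the infimum over $\mathcal U_n$ of the probability that it equals $p$ tends to 1, and that it *fails* if this infimum tends to 0.

**Theorem 2.** Suppose that (1) holds and $M=M_n\to\infty$. Fix $0<\epsilon<1$, and let $c$ be as in Theorem 1.

(i) If $M\le n^{c/4}$ and $\mathcal E_n\le(2-\epsilon)\sqrt{M\log M}$, every periodogram estimator fails, even when $\sigma$ is known.

(ii) If $M\le n^{c/4}$ and $\mathcal E_n\ge(2+\epsilon)\sqrt{M\log M}$, then $\hat p$ succeeds.

(iii) If $M=o(\sqrt n)$ and $\mathcal E_n\ge800\log M$, then $\check p$ succeeds.

(iv) If $M=o(\sqrt n)$ and $\mathcal E_n\le\frac12\log M$, every estimator fails.

Energy is proportional to $n$. So in the range of (i), using only the periodogram multiplies the required length of record by a factor of order $\sqrt{M/\log M}$. Part (i) is the one that requires Theorem 1. The other parts rest on more familiar arguments, and we have not optimized the constants in (iii) and (iv).

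## 4. TESTING FOR PERIODICITY

Consider the null hypothesis that the mean is constant. The *risk* of a test is its size plus its largest probability of a type II error.

**Theorem 3.** Suppose that (1) holds with $\sigma$ known.

(a) For each $n$, let the alternative be a single known sequence (2), with $(1+\mathcal E)Q^{-c}\to0$. Some periodogram test has risk tending to 0 if and only if $\sum_je_j^2\to\infty$. If $\sum_je_j^2\to0$, every periodogram test has risk tending to 1.

(b) Let the alternative be $\mathcal U_n$. Under the conditions of Theorem 2(i), every periodogram test has risk at least $1-o(1)$. Under those of Theorem 2(iv), this is true of every test. The risk tends to 0 under the conditions of Theorem 2(ii) for the test that rejects when $\max_qT_q>(2+\epsilon/2)M^{1/4}\sqrt{\log M}$, and under those of Theorem 2(iii) for the test that rejects when $\max_qD_q>5\sigma\sqrt{\log M}$.

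With the full data, the condition in (a) is simply $\sum_je_j\to\infty$. The two conditions agree when there are boundedly many harmonics. They differ greatly for a *pulse train*, which is nonzero at one time in each cycle. There $\sum_je_j^2\le2\mathcal E^2/(p-1)$. Hence, if $n^\epsilon\le p\le n^{1-\epsilon}$, a pulse train whose energy is a small positive power of $n$ is invisible in the periodogram, even when its period, position, and height are known.

## 5. CONCLUDING REMARKS

For weak signals in Gaussian white noise, the doubt that Sun, Hart, and Genton raised about the periodogram is justified, and no refinement of periodogram methods can remove it. The loss comes from the relative phases of the harmonics. Criteria based on the variance of the stack means make essentially no use of these phases either, whereas a mild restriction on the shape of a cycle exploits them.

The results have three limitations. The exponent $c$ given by the proof is very small, so the theorems are asymptotic statements and not numerical guidance. The proof uses both normality and independence of the errors. Finally, it concerns one periodogram of the entire record, and does not cover methods that combine several tapers or segments.

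## APPENDIX: PROOF OF THEOREMS 1–3

We regard the data as the coefficients of a polynomial. Reflecting zeros in the unit circle leaves the periodogram unchanged; this is the classical ambiguity of phase retrieval (Bendory et al. 2017). We construct a random reflection that preserves the null distribution (Lemma 1), randomizes the phase at each $\omega_j$ (Lemma 2), and depends essentially only on the two ends of the record (Lemma 3). The placement of the zeros is suggested by the hyperbolic invariance of zeros of Gaussian power series (Peres and Virág 2005).

### A.1 Notation

Take $\sigma=1$. The symbols $C$ and $c'$ denote positive absolute constants that may change from line to line. Let $\Pi$ be the projection onto $\mathcal H=\{x\in\mathbb R^n:\sum x_t=0\}$, and let $X=\Pi Y$. Unless stated otherwise, probabilities and expectations are under the null hypothesis, where $X$ is standard normal on $\mathcal H$.

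For $\theta$ in the real Euclidean space $\mathbb R\times\mathbb C^J$, set

$$(A\theta)_t=n^{-1/2}\theta_0(-1)^t+(2/n)^{1/2}\sum_{j=1}^J\operatorname{Re}(\theta_je^{i\omega_jt}),$$

restricted to $0\le t<n$ unless another range is specified. Then $\boldsymbol\mu=\bar\mu+A\theta$ with $|\theta_j|^2=e_j$. For $\beta\in\mathbb R^J$, let $\theta^\beta$ be obtained by multiplying $\theta_j$ by $e^{i\beta_j}$ for each $j\ge1$.

We use the inequality of Montgomery and Vaughan (1974). If frequencies $\omega'_r$ are $\delta$-separated modulo $2\pi$ and $T$ is an interval of integers, then $\sum_{t\in T}|\sum_rc_re^{i\omega'_rt}|^2$ differs from $|T|\sum|c_r|^2$ by at most $(2\pi/\delta)\sum|c_r|^2$. Thus

$$\Big|\sum_{t\in T}(A\theta)_t^2-\frac{|T|}n\|\theta\|^2\Big|\le\frac{2\pi\|\theta\|^2}{n\delta},\qquad\Big|\sum_{t\in T}(A\theta)_t\Big|\le\frac{C\|\theta\|}{\delta\sqrt n}.\tag{A.1}$$

The second bound follows by summing geometric series and applying Cauchy–Schwarz. In particular, for $n\delta\ge1$,

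$$\|A^{\mathsf T}\Pi A-\mathrm{Id}\|\le C/(n\delta).\tag{A.2}$$

The function $\Lambda_\mu$ is the average of $\exp(\langle A\theta^\beta,X\rangle-\mathcal E/2)$ over uniform phases $\beta$ and both signs of $\theta_0$. Under the hypothesis of Theorem 1, (A.1) gives $\mathbb E\Lambda_\mu\le e^{\pi\mathcal E/(n\delta)}\le C$. The theorem is therefore trivial for bounded $Q$. In proving it we assume that $Q$, and hence $n$, exceeds a large absolute constant.

Put $N=\lceil nQ^{-1/6}\rceil$ and $\eta=Q^{-1/12}$. Obtain $A_1\theta$ from $A\theta$ by setting the first and last $2N$ entries to zero and centering the others. By (A.1), $\|A_1-A\|\le C\eta$. So $V=A_1(A_1^{\mathsf T}A_1)^{-1/2}$ is an isometry into $\mathcal H$, vectors in its range vanish at the first and last $2N$ times, and

$$\|V-A\|+\|V-\Pi A\|\le C\eta.\tag{A.3}$$

Let $L_\theta(x)=\exp(\langle V\theta,x\rangle-\mathcal E/2)$. Let $\bar L_\theta$ be the average of $L_{\theta^\beta}$ over uniform $\beta$ and both signs of $\theta_0$.

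### A.2 A Random Reflection of Zeros

Identify $x$ with the polynomial $x(z)=\sum x_tz^t$. A star denotes reversal of the coefficient vector, so $x^*(z)=z^{n-1}x(1/z)$. We also write $x^{(+)}=x$ and $x^{(-)}=x^*$. The periodogram determines $xx^*$, which equals $z^{n-1}|x(z)|^2$ on the unit circle.

*Sites.* Constants $b\ge4$ and $K\ge1$ will be fixed in Lemma 2. Let $m$ be the largest integer with $(2b)^m\le Q^{1/3}$. A *site* is a triple $\alpha=(j,k,l)$ with $1\le j\le J$ and $1\le k,l\le m$, and the sites with a given $j$ form *cluster* $j$. Set

$$y_k=\frac{\delta Q^{-1/3}b^{-k}}{\log n},\qquad d_\alpha=2^{-l}y_k,\qquad z_\alpha(u)=\exp\{i(\omega_j+y_k)-d_\alpha(1+u/8)\},\quad|u|\le2 .$$

For $z=z_\alpha(u)$ and $z'=z_{\alpha'}(u')$, these definitions give

$$|1-z\bar z'|\ge c'\times\begin{cases}\max(d_\alpha,d_{\alpha'}),&j=j',\ k=k',\\ \max(y_k,y_{k'}),&j=j',\ k\ne k',\\ \delta|j-j'|,&j\neq j',\end{cases}\qquad|1-zz'|\ge c'\delta(1+|j-j'|).\tag{A.4}$$

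The smallest $d_\alpha$, denoted $d_{\min}$, satisfies $Nd_{\min}\ge Q^{1/6}\log n$. We call a quantity *negligible* if it is at most $Cn^C\exp(-c'Nd_{\min})$. For large $Q$, such a quantity is at most $\exp(-Q^{1/6})$. There are at most $n^3$ sites, and $d_{\min}\ge1/n$.

*Active sites.* Define

$$F_\alpha(u)=d_\alpha^{1/2}x(z_\alpha(u)),\qquad F^*_\alpha(u)=d_\alpha^{1/2}x^*(z_\alpha(u)),\qquad R_\alpha=F_\alpha F_\alpha^*,$$

and write $\|\cdot\|_\infty$ for the supremum over $|u|\le1$. Let $r_0=1/(48K^2)$, and let $\tau$ be uniform on $[1,2]$, independent of $X$. Call $\alpha$ *active* if

$$\Psi_\alpha:=\max\{10|R_\alpha(0)|/r_0,\ 1/|R_\alpha'(0)|,\ \|R_\alpha\|_\infty/K^2\}\le\tau .$$

At an active site, Cauchy's estimates give $|R_\alpha'(u)-R'_\alpha(0)|\le1/4$ for $|u|\le r_0$. Hence, on this disk,

$$|R_\alpha(u)-R_\alpha(u')|\ge|u-u'|/4.\tag{A.5}$$

By Rouché's theorem, $R_\alpha$ has exactly one zero $u_\alpha$ there, and it is simple. Put $a_\alpha=z_\alpha(u_\alpha)$. The active set and the points $a_\alpha$ depend only on $\hat f$ and $\tau$.

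Let $s_\alpha=1$ if $x(a_\alpha)=0$, and $s_\alpha=-1$ if $x^*(a_\alpha)=0$. With $\kappa_\alpha(z)=(z-a_\alpha)(z-\bar a_\alpha)$, there is a real polynomial $w$ such that

$$x=w\prod_{\alpha\text{ active}}\kappa_\alpha^{(s_\alpha)}.\tag{A.6}$$

*Interactions.* Let $\varrho(a,a')=|a-a'|/|1-a\bar a'|$. For active sites put $G_{\alpha\alpha}=0$ and, for $\alpha\neq\alpha'$,

$$G_{\alpha\alpha'}=-\log|\kappa_{\alpha'}(a_\alpha)/\kappa^*_{\alpha'}(a_\alpha)|=-\log\varrho(a_\alpha,a_{\alpha'})-\log\varrho(a_\alpha,\bar a_{\alpha'}).$$

Since $|u_\alpha|\le1/48$, the points $a_\alpha$ and their conjugates are at mutual $\varrho$-distance at least $c'$. Whenever $\varrho\ge c'$,

$$-\log\varrho(a,a')\le C\{1-\varrho(a,a')^2\}=C\frac{(1-|a|^2)(1-|a'|^2)}{|1-a\bar a'|^2}.\tag{A.7}$$

By (A.4), each row sum of the symmetric matrix $G$ is therefore at most

$$C\Big(\sum_{l'}2^{-|l-l'|}+\sum_{k'}b^{-|k-k'|}+\frac{y_1^2}{\delta^2}\sum_{r\ge1}r^{-2}\Big).$$

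So there is a constant $C_0$, independent of $b$ and $K$, such that all eigenvalues of $\Gamma=C_0\mathrm{Id}-G$ lie in $[1,2C_0]$.

*Local fields.* Let $x_\alpha=x/\kappa_\alpha^{(s_\alpha)}$ and $h_\alpha=\log|x_\alpha(a_\alpha)/x_\alpha^*(a_\alpha)|$. If $s_\alpha=1$, then, writing $a=a_\alpha$,

$$e^{h_\alpha}=\frac{|F_\alpha'(u_\alpha)|}{|F_\alpha^*(u_\alpha)|}\cdot\frac{8|1-a^2|(1-|a|^2)}{d_\alpha|a|\,|a-\bar a|}.\tag{A.8}$$

The last factor lies in $[c',C]$. By (A.5), $|F_\alpha'(u_\alpha)F_\alpha^*(u_\alpha)|\ge1/4$. Consequently,

$$\|F_\alpha\|_\infty,\|F^*_\alpha\|_\infty\le K'\quad\Longrightarrow\quad|F_\alpha'(u_\alpha)|,\ |F_\alpha^*(u_\alpha)|\in[1/(8K'),\,2K'].\tag{A.9}$$

If $s_\alpha=-1$, the same statements hold with $F_\alpha$ and $F^*_\alpha$ interchanged and $h_\alpha$ replaced by $-h_\alpha$.

*The reflection.* Attach to each site a standard normal $\xi_\alpha$ and a uniform $U_\alpha$ on $[0,1]$, all independent of each other and of $(X,\tau)$. On the active sites, define

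$$\zeta=\Gamma^{1/2}\xi,\qquad\lambda=h+C_0s+\zeta .$$

Let $s'_\alpha=1$ if $U_\alpha\le(1+\tanh\lambda_\alpha)/2$, and $s_\alpha'=-1$ otherwise. Replacing $s$ by $s'$ in (A.6) turns $X$ into

$$X'=BX,\qquad B=\prod_{\alpha\text{ active}}(\kappa_\alpha/\kappa_\alpha^*)^{(s'_\alpha-s_\alpha)/2}.$$

**Lemma 1.** The vector $X'$ is standard normal on $\mathcal H$ and has the same periodogram as $X$.

*Proof.* The second claim holds because $|\kappa_\alpha|=|\kappa^*_\alpha|$ on the unit circle.

Fix $\tau$ and the active set. Changing $s$ in (A.6) changes neither the periodogram nor $\|x\|$. Thus $(w,a,s)$ are coordinates in which $s$ ranges over all sign vectors, and the normal density does not depend on $s$. It remains to find the Jacobian.

For a monic quadratic $\kappa$ with zeros $a,\bar a$, the map $(\kappa,v)\mapsto\kappa v$ has Jacobian $|v(a)|^2$. Indeed, when the image is written as quotient and remainder modulo $\kappa$, the differential is block triangular, and its diagonal blocks are the identity and multiplication by $v$ modulo $\kappa$. By reversal, $(\kappa,v)\mapsto\kappa^*v$ has Jacobian $|v^*(a)|^2$.

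Apply this one factor at a time to $x/(1-z)$, whose coefficients are linear coordinates on $\mathcal H$. Dropping factors that do not depend on $s$, we obtain

$$\Pr(s\mid w,a,\tau)\propto\prod_\alpha|w^{(s_\alpha)}(a_\alpha)|^2\prod_{\alpha'<\alpha}|\kappa_{\alpha'}^{(s_\alpha s_{\alpha'})}(a_\alpha)|^2\propto\exp\big(g^{\mathsf T}s+\tfrac12s^{\mathsf T}\Gamma s\big),$$

where $g_\alpha=\log|w(a_\alpha)/w^*(a_\alpha)|$.

From (A.6), $h=g-Gs$. So, given $(w,a,\tau,s)$, the vector $\lambda$ is $N(g+\Gamma s,\Gamma)$. In Bayes' formula the terms quadratic in $s$ cancel, leaving

$$\Pr(s\mid w,a,\tau,\lambda)\propto\exp(\lambda^{\mathsf T}s).$$

This is the law from which $s'$ was drawn. ∎

The last step is the Hubbard–Stratonovich transformation. As in Bauerschmidt and Bodineau (2019), it represents an Ising model as a mixture of product measures.

We next find the effect of the reflection on phases. For $a=e^{i\psi-d}$, let

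$$\vartheta(a,\omega)=\arctan\{\tanh(d/2)\cot((\psi-\omega)/2)\}.$$

Direct calculation gives $(\kappa_\alpha/\kappa_\alpha^*)(e^{i\omega})=\exp\{2i\vartheta(a_\alpha,\omega)+2i\vartheta(\bar a_\alpha,\omega)\}$. Moreover, $|\vartheta(a,\omega)|$ is at most $d$ divided by the angular distance from $\psi$ to $\omega$. Define

$$\beta_j=\sum_{\alpha\text{ active in cluster }j}(s'_\alpha-s_\alpha)\,\vartheta(a_\alpha,\omega_j).$$

Summing the contributions of the other clusters and of all the conjugates gives

$$|B(e^{i\omega_j})-e^{i\beta_j}|\le C(y_1/\delta)\log n\le C\eta,\qquad B(-1)=1.\tag{A.10}$$

Given $(X,\tau,\xi)$, the $\beta_j$ are independent. Their Fourier coefficients $\chi_{j\nu}=\mathbb E(e^{i\nu\beta_j}\mid X,\tau,\xi)$ satisfy

$$|\chi_{j\nu}|^2=\prod_{\alpha\text{ active in cluster }j}\Big[1-\frac{\sin^2\{\nu\vartheta(a_\alpha,\omega_j)\}}{\cosh^2\lambda_\alpha}\Big].\tag{A.11}$$

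**Lemma 2.** For suitable absolute constants $b$ and $K$, we have $\mathbb E|\chi_{j\nu}|^2\le Ce^{-c'm}$ for all $j$ and all $1\le\nu<2^m$.

*Proof.* Choose $l$ with $2^{l-1}\le\nu<2^l$, and consider only the $m$ sites $(j,k,l)$, now indexed by $k$. At each of these that is active, $\nu\vartheta(a_k,\omega_j)\in[0.4,1.1]$. Define the events

$$\mathcal A_k=\{|F_k(0)|\le r_0/(10K),\ |F_k'(0)|\ge2,\ |F^*_k(0)|\ge1\},$$
$$\mathcal B_k=\{\|F_k\|_\infty^2+\|F_k^*\|_\infty^2+\zeta_k^2\le K^2\},$$

where $\zeta_k=0$ at inactive sites. On $\mathcal A_k\cap\mathcal B_k$ we have $\Psi_k\le1$, so the site is active. By (A.8) and (A.9), $|\lambda_k|$ is then bounded by a function of $K$. In view of (A.11), it suffices to show that a fixed fraction of these intersections occur, except with probability $Ce^{-c'm}$.

*Step 1: Covariances.* First replace $X$ by uncentered white noise. With $z=z_k(u)$ and $z'=z_{k'}(u')$,

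$$\mathbb EF_k(u)\overline{F_{k'}(u')}=\sqrt{d_kd_{k'}}\sum_{t<n}(z\bar z')^t,\qquad\mathbb EF_k(u)F_{k'}(u')=\sqrt{d_kd_{k'}}\sum_{t<n}(zz')^t .$$

By (A.4), both have modulus at most $Cb^{-|k-k'|/2}$, with $C$ independent of $b$. For $k=k'$ they converge uniformly, as $Q\to\infty$, to $\{2+(u+\bar u')/8\}^{-1}$ and $0$, respectively. The same holds for $F^*$, and the covariances between $F$ and $F^*$ are negligible. Cauchy's formula extends these statements to derivatives at $0$.

The limiting covariance of $(F_k(0),F_k'(0))$ is the Gram matrix of $e^{-t}$ and $-te^{-t}/8$ in $L^2(0,\infty)$, which is nonsingular. Centering subtracts from the joint covariance a rank-one matrix of norm at most $C\sum_kd_k/(n\delta^2)\le C/Q$. We may therefore fix $b$ so that, for large $Q$, the covariance of

$$W=(F_k(0),F_k'(0),F^*_k(0))_{k\le m}\in\mathbb R^{6m}$$

has all its eigenvalues in a fixed interval $[c_1,C_1]\subset(0,\infty)$.

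*Step 2: Many $\mathcal A_k$ occur.* In distribution, $W=W^\circ+\sqrt{c_1}\,W^\bullet$, where the two vectors are independent and normal and $W^\bullet$ is standard. Except with probability $e^{-m}$, we have $\|W^\circ\|^2\le Cm$, and then $|W^\circ_k|^2\le2C$ for at least half of the indices. Given $W^\circ$, the events $\mathcal A_k$ at those indices are independent, and each has probability at least $c'K^{-6}$.

By Chernoff's bound, at least $2\pi_Km$ of the $\mathcal A_k$ occur, except with probability exponentially small in $m$. Here $\pi_K=c_2K^{-6}$, with $c_2>0$ independent of $K$.

*Step 3: Few $\mathcal B_k$ fail.* By Cauchy's formula, $\|F_k\|^2_\infty$ is at most four times the average of $|F_k(u)|^2$ over $|u|=2$. For fixed $u$, the vector $(F_k(u),F^*_k(u))_k$ is normal with covariance of bounded norm, by Step 1. The same is true of $\zeta$ given $(X,\tau)$. Jensen's inequality thus gives, for every set $S$ of indices,

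$$\mathbb E\exp\Big\{c_3\sum_{k\in S}\big(\|F_k\|_\infty^2+\|F_k^*\|_\infty^2+\zeta_k^2\big)\Big\}\le C_3^{|S|},$$

with $c_3$ and $C_3$ independent of $K$. By a union bound, the probability that at least $\pi_Km$ of the $\mathcal B_k$ fail is at most $(eC_3e^{-c_3K^2}/\pi_K)^{\lceil\pi_Km\rceil}$. Fix $K$ so that the base is below $1/2$.

Steps 2 and 3 leave at least $\pi_Km$ indices at which both events occur. ∎

Let $\mathcal H_1$ consist of the vectors in $\mathcal H$ that vanish at the first and last $N$ times. Write $X=X_0+X_1$, where $X_1$ is the projection onto $\mathcal H_1$. Apply the construction above to $X_0$ as well, using the same $\tau,\xi,U$, and mark the results with a tilde.

**Lemma 3.** Outside an event of negligible probability, $\|X\|\le n$ and $B-\tilde B$ is negligible on the unit circle. The bound of Lemma 2 holds for $\tilde\chi_{j\nu}$. The Laurent coefficients of $\tilde B$ on the unit circle always satisfy $|\tilde B_t|\le Ce^{-|t|d_{\min}/4}$.

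*Proof.* The event $\|X\|>n$ has negligible probability. Off this event, all the functions $F_\alpha,F_\alpha^*,\tilde F_\alpha,\tilde F_\alpha^*$ are bounded by $n^2$. Since $X_1$ and $X_1^*$ are divisible by $z^N$, the differences $F_\alpha-\tilde F_\alpha$ and $F_\alpha^*-\tilde F^*_\alpha$ are negligible.

The quantity $\min(\Psi_\alpha,3)$ is Lipschitz in $R_\alpha$, and $\tau$ is uniform. So the two active sets agree except with negligible probability. When they agree, (A.5) shows that $u_\alpha-\tilde u_\alpha$ is negligible. Then (A.8) and (A.9), with $K'=n^2$, show that $s=\tilde s$ and that $h-\tilde h$ is negligible.

The difference $G-\tilde G$ is negligible as well. So is $\lambda-\tilde\lambda$, because the square root is Lipschitz on symmetric matrices with eigenvalues at least 1. Hence $s'=\tilde s'$ except with negligible probability. The first claim follows, and (A.11) gives the second.

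For the third claim, let $|z|=e^{-d_{\min}/4}$. Then $z$ is at $\varrho$-distance at least $c'$ from every $\tilde a_\alpha$ and its conjugate. By (A.7), each cluster or conjugate cluster contributes at most $C\sum_{k,l}d_{\min}/d_\alpha\le C$ to $|\log|\tilde B(z)||$. One at angular distance at least $r\delta$, with $r\ge1$, contributes at most $Cy_1^2/(r\delta)^2$. Thus $|\log|\tilde B(z)||\le C$. Since $|\tilde B(1/\bar z)|=1/|\tilde B(z)|$, the function $\tilde B$ is analytic and bounded on the annulus $|\log|z||\le d_{\min}/4$. Cauchy's estimates complete the proof. ∎

### A.3 Proof of Theorem 1

*Step 1: The reflection acts on the signal as a rotation.* For a sequence $v$ on $\mathbb Z$, put $(\mathcal Tv)_t=\sum_r\tilde B_rv_{t+r}$. This map is an isometry of $\ell^2(\mathbb Z)$, adjoint to multiplication by $\tilde B$. It sends the infinite sequence $A\theta$ to $A\theta^\circ$, where $\theta^\circ_j=\theta_j\tilde B(e^{i\omega_j})$ and $\theta_0^\circ=\theta_0$.

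Extend $V\theta$ by zero, and let $v$ be the restriction of $\mathcal TV\theta-V\theta^{\tilde\beta}$ to $0\le t<n$. Let $A^+\theta$ equal $A\theta$ for $-N\le t<n+N$ and zero elsewhere. Then:

- $\|V\theta-A^+\theta\|\le C\eta\|\theta\|$, by (A.1) and (A.3).
- $\mathcal TA^+\theta-A\theta^\circ$ is negligible on $0\le t<n$, by Lemma 3.
- $\|A\theta^\circ-V\theta^{\tilde\beta}\|\le C\eta\|\theta\|$ on that range, by (A.3) and (A.10).

Hence $\|v\|\le C\eta(1+\|\theta\|)$. Moreover, $v$ is negligible at the first and last $N$ times, because $V\theta$ vanishes at the first and last $2N$. By Lemma 3, outside an event $\mathcal N$ of negligible probability,

$$\Delta:=\log L_\theta(X')-\log L_{\theta^{\tilde\beta}}(X)=\langle v,X\rangle+\text{a negligible term}.$$

*Step 2: Change of measure.* Let $\mathcal F$ be generated by $(X_0,\tau,\xi,U)$. Both $\tilde\beta$ and $v$ are $\mathcal F$-measurable, $X_1$ is independent of $\mathcal F$, and the range of $V$ lies in $\mathcal H_1$. So $L_{\theta^{\tilde\beta}}(X)$ is the density of a probability measure $\mathbb P'$. Under $\mathbb P'$, the law on $\mathcal F$ is unchanged, and given $\mathcal F$ the vector $X_1-V\theta^{\tilde\beta}$ is standard normal on $\mathcal H_1$.

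It follows that $\mathbb E'|\langle v,X_1\rangle|\le C\eta(1+\mathcal E)$. The vector $X_0$ is constant on the middle $n-2N$ times, and its squared norm there has expectation at most 1. Since $v$ is negligible elsewhere, the same bound holds for $\mathbb E'|\langle v,X_0\rangle|$. By Cauchy–Schwarz and $\mathcal E\le Q^{1/12}$,

$$\mathbb P'(\mathcal N)\le\exp(\mathcal E/2-Q^{1/6}/2)\le C\eta .$$

By Lemma 1, $L_\theta(X')$ also has expectation 1. Therefore

$$\mathbb E|L_\theta(X')-L_{\theta^{\tilde\beta}}(X)|=2\,\mathbb E'(1-e^\Delta)_+\le2\,\mathbb E'\min(1,|\Delta|)\le C\eta(1+\mathcal E).\tag{A.12}$$

*Step 3: The rotation is nearly uniform.* Let $L^\dagger$ be the average of $L_{\theta^{\tilde\beta}}(X)$ over $U$, and let $L^\circ$ be the average of $L_{\theta^\beta}(X)$ over uniform $\beta$. Given $(X_0,\tau,\xi)$, the vector $Z=V^{\mathsf T}X$ is standard normal, and $L^\dagger$ and $L^\circ$ are product densities with respect to its law. Their factors for $j=0$ agree. For $j\ge1$, the ratio of their factors is

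$$\sum_{\nu\in\mathbb Z}\frac{I_\nu(\sqrt{e_j}|Z_j|)}{I_0(\sqrt{e_j}|Z_j|)}\,\tilde\chi_{j\nu}\,e^{i\nu(\arg\theta_j-\arg Z_j)}.$$

The recurrence $I_{\nu-1}(t)-I_{\nu+1}(t)=2\nu I_\nu(t)/t$, together with $0\le I_\nu\le I_0$, gives $I_\nu(t)/I_0(t)\le t/(2\nu)$ for $\nu\ge1$. Under $L^\circ$, the argument of $Z_j$ is uniform and independent of $|Z_j|$, and $|Z_j|^2$ has mean $2+e_j$. So the chi-square divergence between the $j$th factors is at most

$$\tfrac12e_j(2+e_j)\sum_{\nu\ge1}\nu^{-2}|\tilde\chi_{j\nu}|^2 .$$

Kullback–Leibler divergence is additive over factors and is bounded by chi-square divergence. Pinsker's inequality and Lemma 3 now give

$$\mathbb E|L^\dagger-L^\circ|\le C(1+\mathcal E)(e^{-c'm}+2^{-m})^{1/2}\le C(1+\mathcal E)Q^{-c}\tag{A.13}$$

for some absolute $c\in(0,1/12]$. This fixes $c$.

*Step 4: Conditioning on the periodogram.* The $L^1$ distance between two normal laws with identity covariance is at most the distance between their means. So by (A.3), $dP_\mu/dP_0$ is within $C\eta\|\theta\|$ of $\mathbb E\{L_\theta(X)\mid\hat f\}$ in $L^1$.

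By Lemma 1, this conditional expectation equals $\mathbb E\{L_\theta(X')\mid\hat f\}$. By (A.12) and (A.13), it is within $C(1+\mathcal E)Q^{-c}$ of $\mathbb E(L^\circ\mid\hat f)$. The latter equals $\mathbb E(\bar L_\theta\mid\hat f)$, because $X$ and $-X$ have the same law and the same periodogram.

Finally, (A.3) gives $|\,\|\Pi A\theta^\beta\|^2-\mathcal E|\le C\eta\mathcal E\le C$. Comparing the averages that define $\Lambda_\mu$ and $\bar L_\theta$ term by term, we get $\mathbb E|\Lambda_\mu-\bar L_\theta|\le C\eta(1+\mathcal E)$. Since $\Lambda_\mu$ is a function of $\hat f$,

$$\mathbb E\Big|\frac{dP_\mu}{dP_0}-\Lambda_\mu\Big|+\mathbb E\Big|\frac{dP_\mu}{dP_0}-\bar L_\theta(X)\Big|\le C(1+\mathcal E)Q^{-c}.\tag{A.14}$$

This proves the theorem. ∎

### A.4 Proof of Theorems 2 and 3

*Proof of Theorem 3(a).* By (A.14), the total variation distance between $P_\mu$ and $P_0$ is $\frac12\mathbb E|\bar L_\theta-1|+o(1)$. Put $S=\sum e_j^2$. Then

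$$\mathbb E\bar L_\theta^2=\cosh(e_0)\prod_{j\ge1}I_0(e_j)\le e^{S/2}.$$

So the distance tends to 0 if $S\to0$, and it stays away from 1 along any subsequence on which $S$ is bounded.

Suppose that $S\to\infty$. Passing from the null law to the density $\bar L_\theta$ shifts the mean of $\sum e_j|Z_j|^2$ by $S$. Under either law its variance is at most $4(S+S^{3/2})$. By Chebyshev's inequality, the distance tends to 1. ∎

*Proof of the lower bounds.* We use a standard truncation argument (Ingster and Suslina 2003). Let $L_p$, $p\in\mathcal P$, be likelihood ratios that are independent under the null hypothesis, with $|\mathcal P|\to\infty$. Suppose that, for some fixed $\epsilon'>0$, the probability of $L_p>|\mathcal P|^{1-\epsilon'}$ under the $p$th alternative tends to 0 uniformly in $p$.

Set $L_p$ to zero on that event. The truncated variables have mean $1-o(1)$ and variance at most $|\mathcal P|^{1-\epsilon'}$. So the average of the $L_p$ tends to 1 in $L^1$, and every test has risk at least $1-o(1)$. Also, the probability that an estimator is correct, averaged over $\mathcal P$, is at most $|\mathcal P|^{-\epsilon'}+o(1)$.

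For Theorem 2(i), take as frequencies all $2\pi k/q\in(0,\pi)$ with $q\le M$, so that $\delta=\pi/M^2$. Let $\mathcal P$ be the set of primes in $[(1-\epsilon/4)M,M]$. By the prime number theorem, $|\mathcal P|=M^{1-o(1)}$. For each $p\in\mathcal P$, use a pulse train of period $p$ and energy $\mathcal E=(2-\epsilon)\sqrt{M\log M}$.

For large $n$ we have $Q\ge\sqrt n$ and $1+\mathcal E\le n^{c/4}$. By (A.14), we may therefore replace the periodogram likelihood ratio by $L_p=\bar L_\theta$. These variables involve disjoint coordinates of $Z$, so they are independent.

Each of the $(p-1)/2$ harmonics has energy $e_*=2\mathcal E/(p-1)\to0$. Under the density $L_p$, the variable $\log L_p$ is a sum of independent terms $\log I_0(\sqrt{e_*}|Z_j|)-e_*/2$. Here $|Z_j|^2$ is noncentral $\chi^2_2$, with mean $2+e_*$ and second moment $8+O(e_*)$. We have

$$\log I_0(t)=t^2/4-t^4/64+O(t^6),\qquad0\le\log I_0(t)\le t^2/4 .$$

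So each term has mean $e_*^2/8+O(e_*^3)$ and variance $O(e_*^2)$. Hence $\log L_p$ has variance $O(\log M)$ and, for large $n$, mean

$$\{1+o(1)\}\frac{\mathcal E^2}{4(p-1)}\le(1-\epsilon/2)\log M .$$

The truncation argument applies with $\epsilon'=\epsilon/4$.

For Theorem 2(iv), use multiples of $\cos(2\pi t/p)$, $3\le p\le\sqrt M$, with energy $\mathcal E=\frac12\log M$, and take $\delta=\pi/M$. By (A.3), the likelihood ratios of the full data are within $o(1)$ in $L^1$ of the independent variables $L_\theta$. Under its own alternative, $\log L_\theta$ is $N(\mathcal E/2,\mathcal E)$. The truncation argument applies with $\epsilon'=1/4$.

This proves Theorem 2(i) and (iv), and the lower bounds in Theorem 3(b). ∎

The upper bounds use the fact that a one-peak sequence is far from every sequence whose period is a proper divisor of its own. Put $\gamma_1=1$, $\gamma_2=1/2$, and $\gamma_r=2/r$ for $r\ge3$.

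**Lemma 4.** If $u\in\mathcal K_p$ and $p=rg$, then the harmonics of period $g$ carry at most a fraction $\gamma_r$ of the energy of $u$.

*Proof.* Assume that $u$ has mean zero over a cycle, and write $|\cdot|^2$ for the mean square over a cycle. The component in question is $\bar u_t=r^{-1}\sum_{k<r}u_{t+kg}$. The case $r=1$ is trivial.

Let $r=2$, and let $u_*$ be a median of $u$. The sets $\{u>u_*\}$ and $\{u<u_*\}$ are arcs of at most $p/2$ points, so $(u_t-u_*)(u_{t+g}-u_*)\le0$ for all $t$. Averaging shows that $u_tu_{t+g}$ has nonpositive mean. Thus $|\bar u|^2\le|u|^2/2$.

For general $r$, take $0\le s<t<g$. The $2r$ values $u_{s+kg},u_{t+kg}$ form a cyclic sequence with one peak, and $r(\bar u_t-\bar u_s)$ is the sum of every second increment of this sequence. The positive increments add up to its range, as do the absolute values of the negative ones. So $r^2(\bar u_t-\bar u_s)^2$ is at most the squared range, which is at most twice the sum of squares of the $2r$ values. Hence

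$$|\bar u|^2=g^{-2}\sum_{s<t}(\bar u_t-\bar u_s)^2\le2|u|^2/r .\qquad∎$$

*Proof of the upper bounds.* Again use all frequencies $2\pi k/q\in(0,\pi)$ with $q\le M$. The error in (A.2) is then $O(M^2/n)$. For a candidate $q$, put $g=\gcd(p,q)$, $r=p/g$, and $r'=q/g$. The harmonics common to $p$ and $q$ are those of $g$. All the estimates below are uniform over $\mathcal U_n$.

*Theorem 2(ii).* Let a subscript $(q)$ denote restriction to the $q-1$ real coordinates belonging to the harmonics of $q$, so that $H_q=\|(A^{\mathsf T}X)_{(q)}\|^2$. With $\Sigma=A^{\mathsf T}\Pi A$, we can write $A^{\mathsf T}X=\Sigma\theta+\Sigma^{1/2}Z$, where $Z$ is now standard normal of dimension at most $M^2$. By (A.2), uniformly in $q$,

$$H_q=\|\theta_{(q)}\|^2+2\langle\theta_{(q)},Z_{(q)}\rangle+\|Z_{(q)}\|^2+O_P\{(\mathcal E+M^2)M^2/n\}.$$

Set $T=\mathcal E/p^{1/4}\ge(2+\epsilon)M^{1/4}\sqrt{\log M}$. The remainder is $o_P(T)$. We consider the contributions of the other three terms to $T_q$.

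By Lemma 4, the first contributes at most $\gamma_r(r/r')^{1/4}T$, and exactly $T$ when $q=p$. For $q\ne p$ the coefficient is at most $0.9$, and it tends to 0 as $\max(r,r')\to\infty$. It therefore exceeds $\epsilon/10$ only for $q$ in a set $\mathcal Q$ of bounded size, which contains $p$.

With probability tending to 1, $|\langle\theta_{(q)},Z_{(q)}\rangle|\le2\|\theta_{(q)}\|\sqrt{\log M}$ for all $q$. Since $\|\theta_{(q)}\|^2\le2\mathcal E/r\le2\mathcal E\sqrt{q/p}$, the second term contributes $o_P(T)$ uniformly.

The third term contributes $(\|Z_{(q)}\|^2-q)/q^{1/4}$. On $\mathcal Q$ this is $O_P(M^{1/4})=o_P(T)$. For the other candidates we use the bound $\Pr(\chi^2_d>d+2\sqrt{dt}+2t)\le e^{-t}$ of Laurent and Massart (2000), with $t=\log M+\log\log M$. It shows that, with probability tending to 1, the contribution is at most $\{2+o(1)\}M^{1/4}\sqrt{\log M}$ for all $q$.

Thus $T_p=\{1+o_P(1)\}T$, while

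$$\max_{q\ne p}T_q\le\Big[\max\Big(0.9,\ \frac\epsilon{10}+\frac2{2+\epsilon}\Big)+o_P(1)\Big]T .$$

The constant is less than 1, so $\hat p$ succeeds. The estimate of $T_p$ also gives the power of the test in Theorem 3(b), and the chi-square bound with $\theta=0$ gives its size.

*Theorem 2(iii).* The set $\mathcal K_q$ is a union of at most $q^2$ cones, each a product of two monotone cones. The projection of a standard normal vector onto the monotone cone in $\mathbb R^d$ has expected squared norm $\sum_{k\le d}1/k$ (Amelunxen et al. 2014).

The stack sizes lie between $k_q=\lfloor n/q\rfloor$ and $2k_q$. Adding independent noise to raise every stack variance to $2k_q$ can only increase an expected supremum. So on each cone,

$$\mathbb E\sup_{\|u\|\le1}\langle u,\varepsilon\rangle\le2\sqrt{1+\log M}.$$

Apply Gaussian concentration with deviation $\sqrt{7\log M}$ to the at most $M^3$ cones. With probability tending to 1, all these suprema are at most $5\sqrt{\log M}$. This gives the size of the test in Theorem 3(b).

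Let $q\neq p$. By Lemma 4 and (A.2), the cosine of the angle between $\Pi\boldsymbol\mu$ and any nonzero centered $u\in\mathcal K_q$ is at most $\sqrt{\gamma_r\gamma_{r'}}+o(1)\le\sqrt{2/3}+o(1)$. Hence, with probability tending to 1,

$$\max_{q\ne p}D_q\le\{\sqrt{2/3}+o(1)\}\sqrt{\mathcal E}+5\sqrt{\log M}.$$

Taking $u$ proportional to $\Pi\boldsymbol\mu$ gives $D_p\ge\{1-o(1)\}\sqrt{\mathcal E}-O_P(1)$. Since $(1-\sqrt{2/3})\sqrt{800}>5$, the estimator $\check p$ succeeds and the power of the test tends to 1. ∎
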